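# Sparse parities under mean-field Langevin dynamics: nearly matching sample bounds at equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki, Wu, Oko and Nitanda (2023) showed that a two-layer tanh network trained by the mean-field Langevin dynamics (MFLD) learns a $k$-sparse parity in dimension $d$ from $\mathrm{poly}(k)\,d$ samples. We determine the factor in front of $d$, up to powers of $\log k$. We study the equilibrium of the dynamics with a fixed prior variance. The output scale $\bar R$ and the rescaled inverse temperature $1/(\lambda d)$ are at most polynomial in $k$.

Suppose that the width $N$ and the scale $\bar R$ both exceed $\sqrt k$ by logarithmic factors, that one of them is at most $k$, and that $\lambda\le c/(kd)$. Then classification with a constant margin takes $\tilde\Theta(d\min\{N,\bar R^2\})$ samples. The original tuning therefore needs $\tilde\Theta(k^2d)$ samples. The best tuning of a wide network needs $\tilde\Theta(kd)$. The optimum over all widths is $\tilde\Theta(\sqrt k\,d)$, and a narrow network attains it.

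Below the threshold, the network fits its sample but predicts at nearly chance level. We prove this at every width, including infinite width, when the decision threshold is jittered by an amount polynomially small in $k$. At finite width no jitter is needed, provided that $k$ exceeds a power of $\log(Nd)$ and the sample threshold is lowered by such a power.

## 1 Introduction

**Mean-field Langevin dynamics.** MFLD is gradient descent on a two-layer network with weight decay and Gaussian noise. At infinite width it converges to the minimizer of an entropy-regularized risk (Hu et al., 2019; Nitanda et al., 2022; Chizat, 2022). At finite width it converges to a Gibbs distribution over networks. Its long-run statistical performance is thus a property of an explicit equilibrium.

**The degree of a sparse parity.** Kernel methods need order $d^k$ samples to learn a parity of fixed degree $k$. Suzuki et al. (2023) proved that MFLD removes $k$ from the exponent. With output scale $\bar R=k$, their Corollary 1 states a classification error of $\tilde O(k^2d/n)$ from $n$ samples. The degree survives as a prefactor, and their work gives no lower bound on it. It could come from the proof, from the tuning, or from the algorithm itself. This leads to our question.

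*How far can the degree be decoupled from the sample complexity of MFLD, if its scale, temperature and width may all be tuned?*

### 1.1 Our Contributions

We answer this for all large $k\le d$. Table 1 collects the consequences.

- **A lower bound (Theorem 1).** If $\min\{N,\bar R\}\le k$, the equilibrium network is near chance until $n$ reaches $d\min\{N,\bar R^2\}$, up to logarithms. The bound concerns the plain classification error at finite width, and a slightly jittered version at any width.
- **A matching upper bound (Theorem 2).** At low temperature, that many samples suffice once $N$ and $\bar R$ are slightly above $\sqrt k$. With smaller values, up to logarithms, no network represents the parity with a constant margin (Proposition 1). In particular, a tuned narrow network needs about $\sqrt k$ times fewer samples than the tuned mean-field limit.
- **Other priors (Theorem 3).** At infinite width, nontrivial test loss requires $kd$ samples for every prior variance, up to logarithms of $k$ and of the hyperparameters.

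| Source | Width $N$ | Scale $\bar R$ | Sufficient | Necessary |
|---|---|---|---|---|
| Suzuki et al. (2023), as stated | exponential | $k$ | $k^2d$ | none given |
| This work | $k^2\le N\le\infty$ | $k$ | $k^2d$ | $k^2d$ |
| This work | $k\le N\le\infty$ | best ($\approx\sqrt k$) | $kd$ | $kd$ |
| This work | best ($\approx\sqrt k$) | best | $\sqrt k\,d$ | $\sqrt k\,d$ |

Table 1: Sample sizes, omitting logarithms. Our rows refer to constant-margin classification under the conditions of Corollary 1.

### 1.2 Additional Related Works

Later upper bounds for MFLD cover anisotropic parities (Nitanda et al., 2024) and multi-index models (Mousavi-Hosseini et al., 2024; Shang et al., 2026). We know of no earlier matching bounds for MFLD in terms of the degree or the width. Computationally efficient training on parities is a separate question; see Kou et al. (2024), and Edelman et al. (2023), where extra width is helpful.

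The closest lower bound is due to Ardeshir et al. (2023). They show that minimum-norm ReLU interpolants of the full parity have nearly trivial squared error when $n=o(d^2/\sqrt{\log d})$. We borrow their strategy of comparing the cost of memorizing with the cost of representing the target. Vaintrob and Hänni (2026) combine memorization with a change of measure for mean-field Gibbs learners, up to polynomial factors. Our setting requires more than a comparison of costs, because a network that barely correlates with the parity might still have the right sign everywhere.

Our memorizing distribution adapts the Hermite perturbation of Bubeck et al. (2020). We need a version that controls relative entropy and the margin of every sample, and that loses no power of $\log d$.

## 2 Problem Setting

Let $2\le k\le d$, let $\zeta$ be uniform on $\{\pm1\}^d$, and put $Z=\zeta/\sqrt d$ and $Y=\zeta_1\cdots\zeta_k$. The data $(z_i,y_i)_{i=1}^n$ are independent copies of $(Z,Y)$.

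**Two-layer network.** We use the model of Suzuki et al. (2023). For $x=(w,b,b')\in\mathbb R^{d+2}$ and $\bar R\ge1$, let
$$h_x(z)=\frac{\bar R}{3}\left[\tanh(w^\top z+b)+2\tanh b'\right],\qquad f_\mu=\int h_x\,\mu(\mathrm dx).$$
We write $u=w/\sqrt d$, so that $w^\top Z=u^\top\zeta$. With $\ell(v)=\log(1+e^{-v})$, the training and test losses are
$$L(\mu)=\frac1n\sum_i\ell(y_if_\mu(z_i)),\qquad \bar L(\mu)=\mathbb E\,\ell(Yf_\mu(Z)).$$

**Equilibrium of MFLD.** Let $F(\mu)=L(\mu)+\lambda\lambda_1\int\|x\|^2\mathrm d\mu$, where $\lambda,\lambda_1>0$. The particles $X=(X^1,\dots,X^N)$, with empirical measure $\mu_X$, follow
$$\mathrm dX^a_t=-\nabla\frac{\delta F}{\delta\mu}(\mu_{X_t})(X^a_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW^a_t.$$
Define the prior $\nu=\mathcal N(0,\tau^2I_{d+2})$ with $\tau^2=1/(2\lambda_1)$. The stationary law is
$$\Pi(\mathrm dX)=\exp\big(N\Phi-NL(\mu_X)/\lambda\big)\,\nu^{\otimes N}(\mathrm dX).$$
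By the Gibbs variational principle, its normalizing constant is given by
$$\Phi=\min_Q\Big\{\frac1\lambda\mathbb E_QL(\mu_X)+\frac1N\mathrm{KL}(Q\|\nu^{\otimes N})\Big\},\tag{1}$$
and the minimum is attained at $\Pi$. For finite $N$, we set $\hat\mu=\mu_X$ with $X\sim\Pi$.

For $N=\infty$, we let $\hat\mu$ attain $\Phi=\min_\mu\{L(\mu)/\lambda+\mathrm{KL}(\mu\|\nu)\}$. The minimizer is unique and satisfies (Hu et al., 2019, Proposition 2.5)
$$\frac{\mathrm d\hat\mu}{\mathrm d\nu}(x)\propto\exp\Big(-\frac1{\lambda n}\sum_i\ell'(y_if_{\hat\mu}(z_i))\,y_ih_x(z_i)\Big).\tag{2}$$
In both cases we write $\hat f=f_{\hat\mu}$, and $\mathbb E[L(\hat\mu)\mid\text{data}]\le\lambda\Phi$.

**Classification error.** Let $U$ be independent and uniform on $[-1,1]$. For $\gamma\ge0$, define
$$\mathrm{err}_\gamma(f)=P\big(Y(f(Z)-\gamma U)\le0\big).$$
Thus $\mathrm{err}_0$ is the plain classification error, and $\mathrm{err}_\gamma$ jitters the decision threshold by at most $\gamma$. Let $\Psi$ denote clipping to $[-1,1]$. For $\gamma>0$,
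$$\mathrm{err}_\gamma(f)=\tfrac12-\tfrac12\mathbb E[Y\Psi(f(Z)/\gamma)]\le P(Yf(Z)\le\gamma)\le\mathrm{err}_0(f)+P(|f(Z)|\le\gamma).\tag{3}$$

## 3 Main Assumptions and Theoretical Tools

**Conventions.** As in Suzuki et al. (2023), $\lambda_1$ is treated as a constant, and positive constants $c,C$ may depend on it. Theorem 3 is the exception: its constants are absolute. We write $\kappa=1+n/d$.

**Condition on the loss.** The logistic loss satisfies
$$|\ell'|\le\min\{1,\ell\},\qquad\text{and hence}\qquad\ell(v+\delta)\le e^{|\delta|}\ell(v).\tag{4}$$
Suzuki et al. use this property to control a log-Sobolev constant during annealing. Here it shows that a network with small training loss cannot move its neurons far from the prior.

**Limits of representation.** A constant margin requires both scale and width of order about $\sqrt k$.

**Proposition 1.** *Every neuron satisfies $|\mathbb E[Y\tanh(u^\top\zeta+b)]|\le k^{-1/2}$. Every probability measure $\mu$ satisfies $\mathrm{err}_1(f_\mu)\ge\frac12-\bar R/\sqrt k$. If $\mu$ is supported on at most $N$ points, then also*
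$$\mathrm{err}_1(f_\mu)\ge\tfrac12-C\log(ek\bar R)\,(N/\sqrt k)^{1/5}.$$

**Three steps toward the lower bound.** First, memorizing the sample costs little entropy.

**Lemma 1 (Memorization).** *Let $d\ge C$ and $n\le d^3$. With probability at least $1-1/d$ over the inputs, the following holds for all labels $y_i\in\{\pm1\}$ and all $0<\theta\le c\kappa^{-1/2}\log^{-5}(e\kappa)$. Some probability measure $\mu$ satisfies*
$$\min_iy_if_\mu(z_i)\ge\bar R\theta,\qquad\mathrm{KL}(\mu\|\nu)\le Cn\theta^2,\qquad\int\|x\|^2\mathrm d\mu\le Cd.$$

Second, a small free energy $\Phi$ makes large neurons exponentially rare.

**Lemma 2 (Size of the neurons).** *For every data set and every $N\le\infty$,*
$$\mathbb E\big[\hat\mu(\|u\|>s)\mid\text{data}\big]\le2e^{-d}\qquad\text{whenever}\qquad s^2\ge C\big(1+\min\{N,\bar R\}\,\Phi/d\big).$$

Third, neurons with $\|u\|\ll\sqrt k$ cannot reproduce the sign of the parity, even at a fine resolution $\gamma$.

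**Lemma 3 (Small neurons).** *For every probability measure $\mu$, all $s\ge1$ and $\gamma>0$, and every integer $r\ge1$,*
$$\mathbb E[Y\Psi(f_\mu(Z)/\gamma)]\le\frac{Cr^{3/2}s}{\sqrt k}+\frac{\bar R}{\gamma}\big(e^{-r}+\mu(\|u\|>s)\big).$$

At finite width, the thermal noise of a single parameter removes the need for jitter.

**Lemma 4 (No near ties).** *Let $N<\infty$, $A=2+\bar R/\lambda$ and $\gamma=(NA^3d^3)^{-1}$. For every data set and every input $z$, we have $\Pi(|\hat f(z)|\le\gamma)\le C/d$.*

Proposition 1 is proved in Appendix A and the lemmas in Appendix B.

## 4 Main Result: Lower and Upper Bounds on the Sample Size

Define
$$D=\min\{N,\bar R^2\},\qquad K=\min\Big\{D,\ \frac{kD}{\min\{N,\bar R\}},\ k^2\Big\}.$$
Then $K=D$ whenever $\min\{N,\bar R\}\le k$, and $K\ge\min\{D,k\}$ in all cases. Outer expectations below are over the data and, for finite $N$, over $\Pi$. The proofs are in Appendix C.

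### 4.1 Lower Bound on the Classification Error

**Theorem 1.** *For all $n\ge1$, $\bar R\ge1$ and $\lambda>0$, the inequality*
$$\mathbb E\,\mathrm{err}_\gamma(\hat f)\ge\frac12-C\Lambda^6\left(\sqrt{\frac{n+d}{dK}}+\frac1{\sqrt k}\right)$$
*holds in each of the following cases.*

*(a) $1\le N\le\infty$, $0<\gamma\le1$, and $\Lambda=\log\big(ek\bar R\gamma^{-1}(1+\frac1{\lambda d})\big)$.*

*(b) $N<\infty$, $\gamma=0$, and $\Lambda=\log\big(eNd\bar R(1+\frac1\lambda)\big)$.*

**Remark 1.** The failure is one of generalization. When the subtracted term is small and $\lambda d\le1$, inequality (9) below shows that the training loss is small. Also, $\gamma$ enters only through a logarithm. If $n+d\le dK/k^{\delta}$ for a fixed $\delta>0$, and $\bar R$ and $1/(\lambda d)$ are polynomial in $k$, then (a) gives error $\frac12-o(1)$ even for a jitter of size $\exp(-k^{\Omega(1)})$.

### 4.2 Matching Upper Bound

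**Theorem 2.** *Let $0<\epsilon\le\frac12$ and $\Lambda_\epsilon=\log(e\bar R/\epsilon)$. Suppose that $n\ge d$, $C\sqrt{k\Lambda_\epsilon}\le N\le\infty$ and $\bar R\ge C\sqrt k\,\Lambda_\epsilon^{3/2}$. Then*
$$\mathbb E\,P(Y\hat f(Z)\le1)\le C\Big[\epsilon+\lambda d(k+\log\bar R)+\frac{dD}{n}\log^2\frac{e\bar Rn}{d}\Big].$$
*Moreover, $\mathbb E\bar L(\hat\mu)\le C\big[\epsilon+\lambda d(k+\log\bar R)+\bar R\sqrt{d/n}\big]$.*

The first bound controls $\mathrm{err}_\gamma$ for every $\gamma\in[0,1]$. To combine the theorems, let $n^*(N,\bar R,\lambda)$ be the least $n$ for which $\mathbb E\,P(Y\hat f(Z)\le1)\le1/10$.

**Corollary 1.** *Fix $q\ge2$, and restrict the hyperparameters to $1\le\bar R\le k^q$ and $\lambda d\ge k^{-q}$. Let $k\le d$ be sufficiently large. Here constants may depend on $q$, and $\tilde\Theta$ hides only constants and powers of $\log k$.*

1. *If $N,\bar R\ge C\sqrt k\log^{3/2}k$, $\min\{N,\bar R\}\le k$ and $\lambda d\le c/k$, then $n^*=\tilde\Theta(d\min\{N,\bar R^2\})$.*
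2. *For every $k\le N\le\infty$, we have $\min_{\bar R,\lambda}n^*=\tilde\Theta(kd)$.*
3. *Over all widths, $\min_{N,\bar R,\lambda}n^*=\tilde\Theta(\sqrt k\,d)$.*

### 4.3 Tuning the Prior

A wider prior makes large neurons cheaper, so it might seem to circumvent Lemma 2. In terms of test loss, it does not improve on $kd$.

**Theorem 3.** *Let $N=\infty$, and let $\bar R\ge1$ and $\lambda,\lambda_1>0$ be arbitrary. Put $\Lambda=\log\big(ek\bar R(1+\tau)(1+\frac1{\lambda d})\big)$. With probability at least $1-1/d$,*
$$\bar L(\hat\mu)\ge\log2-C\Lambda^7\sqrt{\frac{n+d}{kd}},$$
*where $C$ is an absolute constant.*

Here $\log2$ is the loss of the zero predictor. The second bound of Theorem 2 matches this threshold when $\bar R\approx\sqrt k$.

**Comparison with prior results.** Suzuki et al. (2023) take $\bar R=k$ and $\lambda\asymp1/(kd\log^2k)$. Their Corollary 1 states the factor $k^2$, although direct substitution into their Theorem 2 gives $k^3$. Corollary 1 shows that $k^2$ is the true threshold for constant-margin classification at this tuning. Retuning a wide network lowers the exponent to $1$ and no further. Narrowing it lowers the exponent to $1/2$ and no further. For the full parity $k=d$, the three thresholds are $d^3$, $d^2$ and $d^{3/2}$.

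## 5 Conclusion and Discussion

In the range of Corollary 1(1), MFLD starts to generalize at about the sample size where its network can no longer memorize arbitrary labels. The entropy penalty gains at most logarithmic factors over this capacity bound. Passing to the mean-field limit therefore has a polynomial statistical cost. This is a limitation of the algorithm, since exhaustive search learns the parity from $O(k\log d)$ samples.

Our results concern equilibrium. The finite-width classification bounds transfer to any run within total variation distance $\delta$ of $\Pi$, at an additive cost $\delta$. They do not address early stopping or running time.

Three cases remain open. We have not removed the jitter at infinite or exponentially large width, which includes the width used by Suzuki et al. The lower bounds become vacuous as $\lambda\to0$ with the other parameters fixed. Finally, when $N$ and $\bar R$ both exceed $k$, we prove that about $kd$ samples are necessary but do not identify the exact threshold.

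## A Proof of Proposition 1

We first record two facts that are also used in Appendix B. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}v|\le\pi/4$, Cauchy's estimate gives
$$\sup_{v\in\mathbb R}|\tanh^{(r)}(v)|\le r!\,(4/\pi)^r.\tag{5}$$

Let $\chi$ be the parity on $\{\pm1\}^m$, and let $p$ be a polynomial of degree less than $r\le m$. Aspnes et al. (1994) proved that $\chi p\le0$ on at least $\sum_{i\le(m-r)/2}\binom mi$ points. Apply this to $p-U$, average over $U$, and use $\binom mi\le2^m/\sqrt m$. The result is
$$\mathbb E[\chi\Psi(p)]\le Cr/\sqrt m.\tag{6}$$
This also holds with $-\chi$ in place of $\chi$, and it is trivial for $r>m$.

For a function $g$ on the cube, write $\partial_jg=(g|_{\zeta_j=1}-g|_{\zeta_j=-1})/2$ and $\partial_T=\prod_{j\in T}\partial_j$. Its Walsh coefficients are $\widehat g(S)$.

**Scale.** The function $\sigma=\tanh(u^\top\zeta+b)$ is monotone in each coordinate, so $\mathbb E|\partial_j\sigma|=|\widehat\sigma(\{j\})|$. Parseval and Cauchy–Schwarz give $\frac1k\sum_{j\le k}\mathbb E|\partial_j\sigma|\le k^{-1/2}$. Every $g$ satisfies $|\mathbb E[Yg]|\le\mathbb E|\partial_jg|$ for each $j\le k$. Taking $g=\sigma$ proves the first claim. Taking $g=\Psi(f_\mu)$, for which $|\partial_jg|\le|\partial_jf_\mu|$, proves the second by (3).

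**Width.** We use a random restriction, as is common for threshold circuits (e.g., Chen et al., 2016). We may assume $N\le\sqrt k$. Put $r=\lceil\log(ek\bar R)\rceil$ and $m=\lceil(\sqrt k/N)^{2/5}\rceil$. Draw a uniform $m$-subset $B\subset[k]$, and consider the subcube through a uniform point $\zeta$ with free coordinates $B$.

For a given neuron, let $\beta=\max_{j\in B}|u_j|$. There are three cases.

- If $m\beta\le1/4$, Taylor's theorem and (5) approximate its tanh on the subcube, within $e^{-r}$, by a polynomial of degree less than $r$.
- If $m\beta>1/4$ and $|u^\top\zeta+b|>6rm\beta$, the preactivation keeps its sign on the subcube and exceeds $r$ in absolute value. The tanh is then within $e^{-r}$ of a constant.
- Otherwise, some $j\in B$ has $u_j\ne0$ and $|u^\top\zeta+b|\le6rm|u_j|$.

We bound the probability of the third case with the inequality of Erdős (1945). It says that if $i$ coefficients of a Rademacher sum have magnitude at least $\delta>0$, then any interval of length $\delta$ has probability at most $i^{-1/2}$. Ranking $|u_1|,\dots,|u_k|$ in decreasing order, the third case has probability at most
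$$\sum_{i\le k}\frac mk\cdot\frac{Crm}{\sqrt i}\le\frac{Crm^2}{\sqrt k}.$$

Hence, on all but a $CNrm^2/\sqrt k$ fraction of subcubes, $f_\mu$ is within $\bar Re^{-r}\le1/k$ of a polynomial of degree less than $r$. On each subcube $Y=\pm\chi$. By (6),
$$\mathbb E[Y\Psi(f_\mu)]\le\frac{Cr}{\sqrt m}+\frac1k+\frac{CNrm^2}{\sqrt k}\le Cr\,(N/\sqrt k)^{1/5}.\qquad\square$$

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

**The event.** Write $\rho_{il}=z_i^\top z_l$. By Hoeffding's inequality and $n\le d^3$, all $i\ne l$ satisfy $|\rho_{il}|\le4\sqrt{\log d/d}$, except with probability $d^{-2}$. Also $\|\sum_lz_lz_l^\top\|\le C\kappa$, except with probability $2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). For large $d$, these bounds imply that for every $i$,
$$\sum_{l\ne i}\rho_{il}^8\le\frac12,\qquad\sum_l\rho_{il}^2\le C\kappa.\tag{7}$$

**A Hermite perturbation.** Let $H_8$ be the orthonormal Hermite polynomial of degree 8, and let $g\sim\mathcal N(0,I_d)$. For $a>0$, define
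$$v=a\sum_ly_lH_8(g^\top z_l)z_l,\qquad\eta_i=v^\top z_i.$$
The variables $H_8(g^\top z_l)$ have covariance matrix $(\rho_{ll'}^8)$, whose norm is at most $3/2$ by (7). Therefore
$$\mathbb E\|v\|^2\le\tfrac32a^2n,\qquad\|\eta_i\|_{L^2}\le Ca\sqrt\kappa.$$

**The measure.** Fix an even, smooth, compactly supported $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$. Let $\varphi$ be the odd Schwartz function with $\int\varphi(t)\sin(\omega t)\,\mathrm dt=\omega\psi(\omega)$. Independently of $g$, draw $t$ with density $|\varphi|/\|\varphi\|_1$ and $g'\sim\mathcal N(0,I_d)$. With $\varsigma=\tau/\sqrt2$, set
$$w=\operatorname{sgn}(\varphi(t))\,(\varsigma g+tv)+\varsigma g'.$$
Let $\mu$ be the law of $(w,b,b')$, where $b$ and $b'$ are independent draws from the prior.

With $v=0$, this construction gives $\nu$. Conditioning on $(t,g)$ and using joint convexity of relative entropy,
$$\mathrm{KL}(\mu\|\nu)\le\frac{\mathbb Et^2\,\mathbb E\|v\|^2}{2\varsigma^2}\le Ca^2n.$$
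Also $\int\|x\|^2\mathrm d\mu\le C(d+a^2n)$.

**The margins.** We use the classical identity
$$\tanh\xi=\int_0^\infty\frac{\sin(\omega\xi)}{\sinh(\pi\omega/2)}\,\mathrm d\omega.\tag{8}$$
Let $G$ be standard normal, and define the odd function $\bar\sigma(\xi)=\mathbb E\tanh(\xi+\sqrt{3/2}\,\tau G)$. By (8),
$$\bar\sigma(\xi)=\int_0^\infty\frac{\sin(\omega\xi)}{\omega}\,q(\omega)\,\mathrm d\omega,\qquad 0<q(\omega)=\frac{\omega e^{-3\tau^2\omega^2/4}}{\sinh(\pi\omega/2)}\le Ce^{-\omega}.$$
Averaging over $g'$, $b$ and $b'$ gives
$$f_\mu(z_i)=\frac{\bar R}{3\|\varphi\|_1}\,\mathbb E_g\int\varphi(t)\,\bar\sigma(\varsigma g^\top z_i+t\eta_i)\,\mathrm dt.$$
Integration against $\varphi$ extracts the term linear in $\eta$:
$$\int\varphi(t)\bar\sigma(\xi+t\eta)\,\mathrm dt=\eta\int_0^\infty\cos(\omega\xi)\psi(\omega\eta)q(\omega)\,\mathrm d\omega=\eta\bar\sigma'(\xi)+O\big(|\eta|e^{-1/|\eta|}\big).$$

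By Hermite orthogonality and (7), the main term satisfies
$$y_i\,\mathbb E[\eta_i\bar\sigma'(\varsigma g^\top z_i)]=ac_8\sum_ly_iy_l\rho_{il}^9\ge\frac{ac_8}2,$$
where
$$c_8=\mathbb E[H_8(G)\bar\sigma'(\varsigma G)]=\frac1{\sqrt{8!}}\int_0^\infty(\varsigma\omega)^8e^{-\varsigma^2\omega^2/2}q(\omega)\,\mathrm d\omega>0.$$

For the remainder, put $h=C_0\log(e\kappa)$ with $C_0$ large. As $\eta_i$ is a Gaussian polynomial of degree 8, hypercontractivity gives $\|\eta_i\|_{L^{2h}}\le(2h)^4\|\eta_i\|_{L^2}$ (O'Donnell, 2014). If $a\le c\kappa^{-1/2}h^{-5}$, Markov's inequality then gives $P(|\eta_i|>1/h)\le e^{-2h}$. By Cauchy–Schwarz,
$$\mathbb E\big[|\eta_i|e^{-1/|\eta_i|}\big]\le2e^{-h}\|\eta_i\|_{L^2}\le Ca\sqrt\kappa\,e^{-h}.$$
For large $C_0$, the remainder thus contributes at most $ac_8/4$. Hence $y_if_\mu(z_i)\ge c\bar Ra$ for every $i$. Taking $a$ to be a suitable constant multiple of $\theta$ proves the lemma. $\square$

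### B.2 Proof of Lemma 2

Put $\Gamma=7(\min\{N,\bar R\}\Phi+d)$. We claim that every measurable set $\mathcal A$ satisfies
$$\mathbb E[\hat\mu(\mathcal A)\mid\text{data}]\le e^{-d}+e^\Gamma\nu(\mathcal A).$$
For finite $N$, exchangeability shows that the left side is $\Pi(X^1\in\mathcal A)$.

*Case $N=\infty$.* By (4), the exponent in (2) is at most $\bar RL(\hat\mu)/\lambda\le\bar R\Phi$ in absolute value. Hence $\mathrm d\hat\mu/\mathrm d\nu\le e^{2\bar R\Phi}$.

*Case $N<\bar R$.* Since $L\ge0$, we have $\mathrm d\Pi/\mathrm d\nu^{\otimes N}\le e^{N\Phi}$.

*Case $\bar R\le N<\infty$.* Let $\mathcal E=\{X:L(\mu_X)/\lambda\le\Phi+d/N\}$. The formula for $\Pi$ gives $\Pi(\mathcal E^c)\le e^{-d}$. Take $X\in\mathcal E$, and let $X'$ differ from $X$ only in the first particle. The two networks differ by at most $2\bar R/N$. By (4),
$$\frac N\lambda\big(L(\mu_{X'})-L(\mu_X)\big)\le N\big(e^{2\bar R/N}-1\big)\Big(\Phi+\frac dN\Big)\le\Gamma.$$
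So at every $X\in\mathcal E$, the conditional density of $X^1$ given the other particles, taken with respect to $\nu$, is at most $e^\Gamma$. This proves the claim.

Finally, a Chernoff bound gives $\nu(\|u\|>s)\le2^{d/2}e^{-s^2d/(4\tau^2)}$. For the stated $s$, this is at most $e^{-\Gamma-d}$. $\square$

### B.3 Proof of Lemma 3

Let $g=\int_{\|u\|\le s}h_x\,\mathrm d\mu$, so that $|f_\mu-g|\le\bar R\,\mu(\|u\|>s)$. For $|T|=r$, the bound (5) gives
$$|\partial_T\tanh(u^\top\zeta+b)|\le r!\,(4/\pi)^r\prod_{j\in T}|u_j|.$$
We also have $\sum_{|T|=r}\prod_{j\in T}u_j^2\le\|u\|^{2r}/r!$ and $(4/\pi)^2\le2$. Jensen's inequality therefore gives
$$\sum_{|T|=r}\|\partial_Tg\|_{L^2}^2\le\bar R^2(2rs^2)^r.$$

Set $m=\lfloor k/(16rs^2)\rfloor$. If $m=0$, the lemma is trivial. Otherwise draw a uniform $m$-subset $B\subset[k]$. Let $g_B$ retain the Walsh terms $S$ of $g$ with $|S\cap B|<r$.

Every discarded $S$ contains an $r$-subset of $B$, and $\|\partial_Tg\|_{L^2}^2=\sum_{S\supset T}\widehat g(S)^2$. Hence
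$$\mathbb E_B\|g-g_B\|_{L^2}^2\le(m/k)^r\,\bar R^2(2rs^2)^r\le\bar R^28^{-r}\le\bar R^2e^{-2r}.$$
Once the coordinates outside $B$ are fixed, $g_B$ has degree less than $r$. By (6),
$$\mathbb E[Y\Psi(g_B/\gamma)]\le Cr/\sqrt m\le Cr^{3/2}s/\sqrt k.$$
The lemma follows because $\Psi$ is 1-Lipschitz. $\square$

### B.4 Proof of Lemma 4

Let $t$ be the coordinate $b'$ of the first particle, and condition on all other parameters. The density of $t$ has the form $p(t)\propto\exp(-V(t)-t^2/(2\tau^2))$, where $|V'(t)|\le A\operatorname{sech}^2t$ by (4).

On each of the two half-lines $\pm t\ge\log A$, the function $V$ varies by at most $2/A\le1$. Comparing with the Gaussian conditioned on that half-line gives
$$P(|t|>\log A+v)\le e^{1-v^2/(2\tau^2)}\qquad(v\ge0).$$
It follows that $P(|t|>\log(Ad))\le C/d$, and that
$$\sup p\le\int|p'|\le A+\mathbb E|t|/\tau^2\le CA.$$

On $|t|\le\log(Ad)$, the derivative of $\hat f(z)$ in $t$ is at least $\frac2{3N}(Ad)^{-2}$. Within this range, the event $|\hat f(z)|\le\gamma$ confines $t$ to an interval of length at most $3\gamma N(Ad)^2$. That interval has probability at most $C\gamma NA^3d^2=C/d$. $\square$

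## C Proofs of Theorems 1, 2 and 3

### C.1 Proof of Theorem 1

**Part (a).** We may assume that $\Lambda^6(\sqrt{\kappa/K}+k^{-1/2})$ is below a small constant, since otherwise the claim is vacuous. Then $\kappa\le k^2$, $n\le d^3$ and $\log(e\kappa)\le2\Lambda$. Moreover, $d\ge k\ge C\Lambda^{12}$.

Let $M=C_1\Lambda$ with $C_1$ large, and put $\theta=M/\sqrt D$. Since $D\ge K$, Lemma 1 applies with this $\theta$. We work on its event, and let $\mu$ be the resulting measure. Its margins are at least $\bar R\theta\ge M$.

For finite $N$, take $Q=\mu^{\otimes N}$ in (1). By Hoeffding's inequality, any given margin falls below $\bar R\theta/2$ with probability at most $e^{-N\theta^2/8}\le e^{-M^2/8}$. Since the loss never exceeds $2\bar R$,
$$\mathbb E_QL(\mu_X)\le e^{-M/2}+2\bar Re^{-M^2/8}\le\lambda d/\bar R.$$
For $N=\infty$, the same bound holds for $L(\mu)$. In both cases,
$$\Phi\le\frac d{\bar R}+\frac{C\Lambda^2n}{D}.\tag{9}$$

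By (9) and the definition of $K$, Lemma 2 applies with $s^2=C(1+\Lambda^2k\kappa/K)$. Now apply Lemma 3 with $r=\lceil\Lambda\rceil\le d$:
$$\mathbb E\big[Y\Psi(\hat f(Z)/\gamma)\mid\text{data}\big]\le C\Lambda^{3/2}\Big(\frac1{\sqrt k}+\Lambda\sqrt{\frac\kappa K}\Big)+\frac3k.$$
The excluded data sets have probability at most $1/d$. Equation (3) completes the proof.

**Part (b).** Take $\gamma$ from Lemma 4. By (3), $\mathbb E\,\mathrm{err}_0(\hat f)\ge\mathbb E\,\mathrm{err}_\gamma(\hat f)-C/d$. For this $\gamma$, the logarithm in (a) is at most a constant times the logarithm in (b). $\square$

### C.2 Proof of Theorem 2

**Training loss.** We use the classical alternating sum of thresholds, which also underlies Proposition 3 of Suzuki et al. (2023). We keep only the thresholds in a central window.

Let $W=\#\{j\le k:\zeta_j=-1\}$, so that $Y=(-1)^W$. Let $J$ be the least odd integer that is at least $\min\{k,\sqrt{2k\Lambda_\epsilon}\}$, and put $j_0=\lfloor(k-J)/2\rfloor$. Define
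$$S(W)=\sum_{j=j_0}^{j_0+J-1}(-1)^j\tanh\big(4(j+\tfrac12-W)\big).$$
If each tanh is replaced by a sign, the sum equals $Y$ whenever $j_0\le W\le j_0+J$. This replacement changes the sum by at most $4e^{-4}/(1-e^{-8})<0.1$. The window either contains all values of $W$ or, by Hoeffding's inequality, misses probability at most $2e^{-\Lambda_\epsilon}$.

Each summand is realized by a neuron with $b'=0$ and $\|x\|^2\le Ckd$. For finite $N$, use each of these neurons $\lfloor N/J\rfloor$ times and set the remaining particles to zero. For $N=\infty$, give the $J$ neurons equal mass. The resulting network $f^*$ has margin at least $\bar R/(7J)$ in the window. Hence
$$\mathbb E\,\ell(Yf^*(Z))\le e^{-\bar R/(7J)}+4\bar Re^{-\Lambda_\epsilon}\le C\epsilon.$$

Now add independent $\mathcal N(0,\bar R^{-2}I)$ noise to each particle. For $N=\infty$, convolve with this Gaussian instead. The relative entropy per particle is at most $Cd(k+\log\bar R)$.

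At a fixed input, each neuron changes by at most $(\sqrt2|G|+2|G'|)/3$, where $G,G'$ are standard normal. By Jensen's inequality, the change $\Delta$ of the network satisfies $\mathbb Ee^{|\Delta|}\le C$. By (4), the expected loss grows by at most a constant factor. This comparison law does not depend on the data, so
$$\mathbb EL(\hat\mu)\le\lambda\,\mathbb E\Phi\le C\big[\epsilon+\lambda d(k+\log\bar R)\big].\tag{10}$$

**A cover.** We follow the sampling method of Schapire et al. (1998). Fix $2n$ inputs, and put $N'=\lceil32\bar R^2\log(4n/d)\rceil$.

If $N>N'$, sample $N'$ neurons from the network. At each input, the resulting error exceeds $1/4$ with probability at most $d/(2n)$. So some network of width $N'$ is within $1/4$ of the original on all but $d$ inputs. If $N\le N'$, keep the network. In either case, the width is now at most $CD\log(en/d)$.

Round every tanh down to a multiple of $1/(4\bar R)$. This changes the output by at most $1/4$. The rounded values of a neuron are determined by the rounded $\tanh b'$ and by the position of $(w,b)$ relative to $O(\bar Rn)$ affine hyperplanes. By Sauer's lemma, there are at most $(C\bar Rn/d)^{Cd}$ possibilities per neuron.

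We obtain a set $\mathcal G$ of vectors with
$$\log|\mathcal G|\le CdD\log^2(e\bar Rn/d),$$
such that every width-$N$ network is within $1/2$ of some $g\in\mathcal G$ on all but $d$ of the inputs.

**Symmetrization.** Introduce an independent second sample $(z_i',y_i')$, and construct $\mathcal G$ from the pooled inputs. Put $I_g(z,y)=\mathbf 1\{yg(z)\le3/2\}$. Wherever $|f-g|\le1/2$, we have $\mathbf 1\{yf\le1\}\le I_g\le\mathbf 1\{yf\le2\}$. Therefore
$$\mathbb E\sup_f\Big[P(Yf(Z)\le1)-\frac2n\sum_i\mathbf 1\{y_if(z_i)\le2\}\Big]\le\frac{2d}n+\frac1n\mathbb E\max_{g\in\mathcal G}\sum_i\big[I_g(z_i',y_i')-2I_g(z_i,y_i)\big].$$

Condition on the unordered pairs, and swap each pair independently at random. Each summand $\xi$ then satisfies $\mathbb Ee^{\xi/3}\le1$, because $(e^{1/3}+e^{-2/3})/2<1$. The expected maximum is thus at most $3\log|\mathcal G|$. The first claim follows from (10) and $\mathbf 1\{v\le2\}\le\ell(v)/\ell(2)$.

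**Test loss.** The function tanh is an average of shifted sign functions. Hence $f_\mu/\bar R$ lies in the closed convex hull of the halfspaces, a class of VC dimension at most $d+1$. Its Rademacher complexity is at most $C\sqrt{d/n}$. Symmetrization and contraction give $\mathbb E\sup_\mu(\bar L(\mu)-L(\mu))\le C\bar R\sqrt{d/n}$. Together with (10), this proves the second claim. $\square$

**Proof of Corollary 1.** For the upper bounds, apply Theorem 2 with a small constant $\epsilon$ and $n=\lceil CdD\log^2k\rceil$. In parts 2 and 3, choose $\bar R\asymp\sqrt k\log^{3/2}k$ and $\lambda=c/(kd)$. In part 3, also choose $N\asymp\sqrt k\log^{3/2}k$.

For the lower bounds, (3) and Theorem 1(a) with $\gamma=1$ give $n^*+d\ge cdK/\log^{12}k$. In part 1 we have $K=D$. In general $K\ge\min\{D,k\}$, and Proposition 1 shows that $n^*<\infty$ forces $\bar R\ge c\sqrt k$ and $N\ge c\sqrt k/\log^5k$. Thus $K\ge ck$ in part 2, and $K\ge c\sqrt k/\log^5k$ in part 3. $\square$

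### C.3 Proof of Theorem 3

All constants in this proof are absolute. We may assume that $\Lambda^7\sqrt{\kappa/k}$ is below a small constant. Then $\kappa\le k$ and $d\ge k\ge C\Lambda^{14}$.

Put $\rho(x)=\mathbb E[Y\tanh(u^\top\zeta+b)]$ and $\bar\tau=\min\{\tau,1\}$. Since $\ell(v)\ge\log2-v/2$, it suffices to bound $\bar R\int|\rho|\,\mathrm d\hat\mu$.

**Step 1: correlated neurons are rare under every prior.** We construct a set $\mathcal A$ such that
$$\nu(\mathcal A)\le e^{-cd/\bar\tau^2},\qquad|\rho|\le C\Lambda e^{-c\sqrt k}\ \text{ outside }\mathcal A.\tag{11}$$
By (8) and independence of the coordinates of $\zeta$,
$$|\rho(x)|\le\int_0^\infty\frac{P_\omega\,\mathrm d\omega}{\sinh(\pi\omega/2)},\qquad P_\omega=\prod_{j\le k}|\sin\omega u_j|\prod_{j>k}|\cos\omega u_j|.$$
Let $S_\omega=\frac1k\sum_{j\le k}\sin^2\omega u_j$. The AM–GM inequality gives $P_\omega\le S_\omega^{k/2}\le(\omega\|u\|/\sqrt k)^k$.

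If $\tau\le1$, take $\mathcal A=\{\|u\|>2\}$, which has measure at most $e^{-d/(2\tau^2)}$. Splitting the integral at $\sqrt k/4$ proves (11).

Now let $\tau>1$. We claim that $\nu(P_\omega>e^{-ck})\le e^{-cd}$ for each $\omega>0$. The variables $\omega u_j$ are independent centered Gaussians with variance $v^2=\omega^2\tau^2/d$.

- If $k\ge d/2$, then $\mathbb E\sin^2\omega u_j\le1/2$ and Hoeffding's inequality give $\nu(S_\omega>3/4)\le e^{-d/16}$.
- If $v^2\le k/(4d)$, then $S_\omega\le\|w\|^2/(4d\tau^2)$. Again $\nu(S_\omega>3/4)\le e^{-cd}$.
- Otherwise, use $P_\omega\le\exp(-\frac12\sum_{j>k}\sin^2\omega u_j)$. The sum has at least $d/2$ independent terms. Each is at least $c\min\{v^2,1\}\ge ck/(4d)$ with probability at least $1/2$. So the sum is at least $c'k$, except with probability $e^{-c'd}$.

This proves the claim. Outside a set of measure $e^{-d/2}$ we have $\|u\|\le2\tau$, and there the range $\omega\le1/\tau$ contributes at most $2^{-k}$ to the integral.

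The remaining range has total weight $\int_{1/\tau}^\infty\mathrm d\omega/\sinh(\pi\omega/2)\le C\Lambda$. By the claim and Markov's inequality, the frequencies with $P_\omega>e^{-ck}$ carry at most an $e^{-cd/2}$ fraction of this weight, except on a set of measure $e^{-cd/2}$. Taking $\mathcal A$ to be the union of the two exceptional sets proves (11).

**Step 2: the equilibrium contains few such neurons.** Put $\theta=c\kappa^{-1/2}\Lambda^{-5}$ and $p=\Lambda/(\bar R\theta)$. If $p>1$, then $\bar R\le C\Lambda^6\sqrt\kappa$, and the bound $|\rho|\le k^{-1/2}$ of Proposition 1 finishes the proof.

Otherwise, let $\mu_0$ be the measure that Lemma 1 provides for this $\theta$ and the unit-variance prior $\nu_1$. It exists with probability at least $1-1/d$, and
$$\mathrm{KL}(\mu_0\|\nu)=\mathrm{KL}(\mu_0\|\nu_1)+(d+2)\log\tau+\frac{\tau^{-2}-1}{2}\int\|x\|^2\mathrm d\mu_0\le\frac{C\Lambda d}{\bar\tau^2}.$$
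Since $f_\nu=0$, the mixture $p\mu_0+(1-p)\nu$ has margins at least $\Lambda$. Its training loss is at most $e^{-\Lambda}\le\lambda d/\bar R\le\lambda pd$. Convexity of relative entropy now gives
$$\mathrm{KL}(\hat\mu\|\nu)\le\Phi\le C\Lambda pd/\bar\tau^2.$$

Let $T=cd/\bar\tau^2$ be the exponent in (11). The Donsker–Varadhan inequality, applied to $\frac T2\mathbf 1_{\mathcal A}$, gives $\frac T2\hat\mu(\mathcal A)\le\mathrm{KL}(\hat\mu\|\nu)+e^{-T/2}$. Hence $\hat\mu(\mathcal A)\le C\Lambda p+Ce^{-cd}$. Using $|\rho|\le k^{-1/2}$ on $\mathcal A$ and (11) elsewhere,
$$\bar R\int|\rho|\,\mathrm d\hat\mu\le\frac{C\Lambda\bar Rp}{\sqrt k}+C\bar R\Lambda e^{-c\sqrt k}\le C\Lambda^7\sqrt{\frac\kappa k}.$$
The last step uses $k\bar R\le e^\Lambda$ and $\sqrt k\ge C\Lambda^7$. $\square$
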